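\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bO}{\boldsymbol{\Omega}}

\title{\bf Truncation and support of the $L_{1/2}$ shrinkage prior via gamma moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior for an infinite factor model should be well approximated by its first
columns and should give positive mass near every covariance matrix. Liu, Zhou, Fan
and Ke (2026) state a theorem of each kind for an $L_{1/2}$ shrinkage prior.
However, their truncation theorem is false as printed, for every admissible choice
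of hyperparameters. We give a short proof of its inequality, with the same constant
and the same hyperparameters, under a corrected condition on the truncation level.
This condition is necessary up to a constant factor. We also prove their support
theorem in full, in one paragraph, and remove one of its two hypotheses. Both proofs
rest on a single formula for gamma moments and on the independence of the columns.
\end{abstract}

\section{Introduction}

An infinite factor model avoids choosing the number of factors by allowing
infinitely many columns in the loading matrix and shrinking the later ones more
strongly. Two guarantees usually accompany such a prior. A truncation bound shows
that little is lost by computing with $K$ columns. A support theorem shows that the
shrinkage excludes no covariance matrix.

This pattern goes back to \citet{BD}, who proved both guarantees for the
multiplicative gamma process. \citet{SED} obtained a summability condition and a
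truncation bound for a generalized double Pareto prior. \citet{LDD} proved full
support for a truncated cumulative shrinkage process, and \citet{SCD} controlled
truncation through the trace for a general class of priors with geometric decay.
Recently, \citet{LZFK} introduced a prior with polynomial decay, built on the
$L_{1/2}$ prior of \citet{KF}. Their two theorems about this prior are a truncation
bound (their Theorem 2.2) and full support (their Theorem 2.4).

In this paper, we look for the simplest route to these two theorems. The truncation
theorem cannot be proved as printed, because it is false, and we give explicit
counterexamples. We prove instead that its inequality holds on a range of $K$ that
is optimal up to a constant factor. The support theorem is true, and we prove it for
all hyperparameters that define a covariance matrix.

We take three ideas from \citet{BD}: the truncation error is largest on the
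diagonal, it can be bounded through its mean, and support can be proved by
separating finitely many columns from a small tail. Their columns are dependent, and
their proofs condition on the shrinkage parameters. They then use Jensen's
inequality for a $p$-fold product and $\ell^2$-neighborhoods of infinite loading
matrices. Here the columns are independent, so we can dispense with these steps. We
also avoid the two layers of local scales in the Gaussian mixture representation
used by \citet{LZFK}. The supplement containing the proofs of \citet{LZFK} was not
available to us. Our counterexamples concern the statement in their arXiv version of
March 2026, and we use none of their results.

Section 2 describes the prior and states the results, and Section 3 discusses their
consequences. Appendix A contains the proofs.

\section{Model and priors}

We first fix notation and derive the moment formula, then state the properties of
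the prior.

\subsection{Latent factor model}

The observations are independent draws from $\mathcal{N}_p(\boldsymbol{0},\bS)$,
where
$$
\bS=\bB\bB^{\top}+\bO,\qquad
\bB=(B_{jk})\in\mathbb{R}^{p\times\infty},\qquad
\bO=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2).
$$
Let $\bB_K$ consist of the first $K$ columns of $\bB$, and put
$\bS_K=\bB_K\bB_K^{\top}+\bO$. We write $d_\infty$ for the largest absolute
difference between corresponding entries of two matrices.

\subsection{Prior specification}

For $a,c_1,c_2>0$, the prior of \citet{LZFK} is
\begin{equation}\label{eq:prior}
\pi(B_{jk}\mid\lambda_k)=\frac{\lambda_k^2}{4}\exp(-\lambda_k|B_{jk}|^{1/2}),
\qquad
\lambda_k\sim\operatorname{Gamma}(a+k^{c_1},\,k^{-c_2}).
\end{equation}
The second gamma parameter is a rate, as in their Gibbs sampler. The $\lambda_k$ are
independent, and the loadings are independent given the $\lambda_k$. Hence the
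columns of $\bB$ are independent and its rows are identically distributed. The
$\sigma_j^2$ are independent inverse-gamma variables, independent of $\bB$. We set
$$
s=4(c_1+c_2)\qquad\text{and, when } s>1,\qquad H=\frac{120\,s}{s-1}.
$$
This $H$ is the constant of \citet{LZFK}, and $s>1$ is their condition
$c_1+c_2>1/4$.

We use the classical change of variables $G_{jk}=\lambda_k|B_{jk}|^{1/2}$. Given
$\lambda_k$, this variable has density $ge^{-g}$ on $(0,\infty)$, so it is
independent of $\lambda_k$. Therefore, for every positive integer $r<a+k^{c_1}$,
\begin{equation}\label{eq:moment}
\EE|B_{jk}|^{r/2}=\EE[G_{jk}^r]\,\EE[\lambda_k^{-r}]
=\frac{(r+1)!}{k^{rs/4}}\;\prod_{i=1}^{r}\frac{k^{c_1}}{k^{c_1}+a-i}.
\end{equation}
The product is at most $1$ if $a\ge r$, and it tends to $1$ as $k\to\infty$ for
every $a>0$. Only $r=4$ and $r=8$ will be needed.

\subsection{Properties of the shrinkage prior}

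The matrix $\bS$ has finite entries exactly when $\bB$ belongs to
$\Theta_{\bB}=\{\bB:\sum_{j,k}B_{jk}^2<\infty\}$.

\begin{lemma}\label{lem:finite}
If $a>0$ and $s>1$, then $\PP(\Theta_{\bB})=1$.
\end{lemma}

We turn to truncation. For $a\ge4$, $s>1$ and every $\epsilon>0$, Theorem 2.2 of
\citet{LZFK} asserts that
\begin{equation}\label{eq:claim}
\PP\big(d_\infty(\bS,\bS_K)>\epsilon\big)\le\frac{2Hp}{\epsilon(K+1)^{s}}
\end{equation}
whenever
\begin{equation}\label{eq:range}
K+1>\Big(\frac{4H}{3\epsilon}\Big)^{1/s}.
\end{equation}
This statement can be repaired in two ways: by changing the exponent in
\eqref{eq:claim}, or by changing the range \eqref{eq:range}. The next theorem gives
both repairs.

\begin{theorem}\label{thm:truncation}
Let $a\ge4$ and $s>1$.
\begin{enumerate}
\item[(i)] For all $\epsilon>0$ and all $K\ge0$,
$$
\PP\big(d_\infty(\bS,\bS_K)>\epsilon\big)\le\frac{Hp}{\epsilon(K+1)^{s-1}}.
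$$
\item[(ii)] There is a constant $C=C(a,c_1,c_2)$ such that \eqref{eq:claim} holds
for all $p$, all $\epsilon>0$ and all $K$ with
$$
K+1\ge\Big(\frac{C}{\epsilon}\Big)^{1/(s-1)}.
$$
If $a\ge8$, one may take $C=\max\{2H,6048\}$.
\end{enumerate}
\end{theorem}

A repair is necessary because the truncation error has order $K^{1-s}$, not
$K^{-s}$.

\begin{proposition}\label{prop:lower}
Let $a>0$. If $s>1$ and $h=\{2(s-1)(a+1)^4\}^{-1}$, then for all $K\ge0$,
$$
\PP\big(d_\infty(\bS,\bS_K)>h(K+1)^{1-s}\big)\ge\frac12 .
$$
If $s\le1$, then $\PP(\Theta_{\bB})=0$.
\end{proposition}

To obtain a counterexample, fix any $p$, any $a\ge4$ and any $c_1,c_2$ with $s>1$.
Take $K+1>4Hp/h$ and $\epsilon=h(K+1)^{1-s}$. Then $\epsilon(K+1)^s>4Hp$, so
\eqref{eq:range} holds and the right side of \eqref{eq:claim} is less than $1/2$.
The left side is at least $1/2$. For instance, with
$$
p=1,\qquad a=4,\qquad c_1=c_2=\tfrac14,\qquad
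\epsilon=10^{-10},\qquad K+1=8\times10^6,
$$
the printed theorem bounds by $0.075$ a probability that is at least $0.5$.

The proposition also shows that both repairs are sharp. Taking
$\epsilon=h(K+1)^{1-s}$ and $K\to\infty$ shows that the exponent in (i) cannot be
increased. For (ii), take $K+1=\lfloor(h/\epsilon)^{1/(s-1)}\rfloor$ and let
$\epsilon\to0$. The left side of \eqref{eq:claim} stays at least $1/2$, while the
right side tends to $0$. So any valid threshold for $K$ must grow at least as fast
as a multiple of $\epsilon^{-1/(s-1)}$.

Our last result is the support theorem.

\begin{theorem}\label{thm:support}
Let $a>0$ and $s>1$. For every positive semi-definite $p\times p$ matrix $\bS_0$ and
every $\epsilon>0$,
$$
\PP\big(d_\infty(\bS,\bS_0)\le\epsilon\big)>0 .
$$
\end{theorem}

Since $\bS$ is almost surely positive definite, this is Theorem 2.4 of \citet{LZFK}
without the hypothesis $a\ge4$. The remaining hypothesis $s>1$ is necessary by
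Proposition \ref{prop:lower}.

\section{Conclusion and discussion}

The moment formula \eqref{eq:moment} and the independence of the columns suffice for
both guarantees. The $k$th column contributes about $120k^{-s}$ in expectation to a
diagonal entry of $\bS$. For geometric decay, a tail sum has the order of its first
term. For polynomial decay it is larger by a factor of order $K$, and this factor is
missing from the printed truncation theorem.

The correction does not undermine the truncation level used in practice by
\citet{LZFK}. With their choices $a=15$, $c_1=2.3$, $c_2=0.7$ and $K=50$, the bound
in Theorem \ref{thm:truncation}(i) is below $2.2\times10^{-17}p/\epsilon$.

\appendix
\section{Proofs of 2.1--2.4}

Write $N=K+1$. The $(i,j)$ entry of $\bS-\bS_K$ is $\sum_{k\ge N}B_{ik}B_{jk}$. By
the Cauchy--Schwarz inequality, its largest absolute value is attained on the
diagonal. Thus, on $\Theta_{\bB}$,
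\begin{equation}\label{eq:diag}
d_\infty(\bS,\bS_K)=D_K,\qquad\text{where}\quad
D_K=\max_{1\le j\le p}\sum_{k\ge N}B_{jk}^2 .
\end{equation}
Let $T=\sum_{k\ge N}B_{1k}^2$. Its terms are independent, and its law does not
depend on $p$.

\begin{proof}[Proof of Lemma \ref{lem:finite}]
By \eqref{eq:moment}, $\EE B_{jk}^2\le240k^{-s}$ for all large $k$. Hence some tail
of $\sum_kB_{jk}^2$ has finite mean, and the series converges almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:truncation}]
By \eqref{eq:diag} and the union bound, the probability to be estimated is at most
$p\,\PP(T>\epsilon)$. Formula \eqref{eq:moment} with $r=4$ gives
\begin{equation}\label{eq:mean}
\EE T\le120\sum_{k\ge N}k^{-s}
\le120\Big(N^{-s}+\frac{N^{1-s}}{s-1}\Big)\le HN^{1-s}.
\end{equation}
Markov's inequality now proves (i).

For (ii), formula \eqref{eq:moment} with $r=8$ gives constants $A$ and $k_0$ such
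that $\EE B_{1k}^4\le Ak^{-2s}$ for $k\ge k_0$. Suppose that $N\ge k_0$ and
$\epsilon N^{s-1}\ge C$, where $C=\max\{2H,A/60\}$. By \eqref{eq:mean} and
independence,
$$
\EE T\le\frac{\epsilon}{2},\qquad
\operatorname{Var}T\le AN^{-s}\sum_{k\ge N}k^{-s}\le\frac{AH}{120}N^{1-2s}.
$$
Chebyshev's inequality gives
$$
\PP(T>\epsilon)\le\frac{4\operatorname{Var}T}{\epsilon^2}
\le\frac{2H}{\epsilon N^s}\cdot\frac{A}{60\,\epsilon N^{s-1}}
\le\frac{2H}{\epsilon N^s}.
$$
If $a\ge8$, we may take $k_0=1$ and $A=9!=60\cdot6048$, and the proof is complete.

Otherwise, finitely many values $N<k_0$ remain. For each of them $\EE T<\infty$, so
$\epsilon\,\PP(T>\epsilon)\le\EE[T1_{\{T>\epsilon\}}]\to0$ as $\epsilon\to\infty$.
Hence $\epsilon\,\PP(T>\epsilon)\le2HN^{-s}$ for all $\epsilon$ above some
$\epsilon_N$. It suffices to enlarge $C$ so that it exceeds each
$\epsilon_NN^{s-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
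We use a standard symmetry argument. Put $w_k=(a+1)^{-4}k^{-s}$, so that
$\EE\lambda_k=(a+k^{c_1})k^{c_2}\le w_k^{-1/4}$. Since $G_{1k}$ is independent of
$\lambda_k$ and has density at most $1/e$,
$$
\PP(B_{1k}^2\le w_k)=\PP(G_{1k}\le\lambda_kw_k^{1/4})
\le\frac{w_k^{1/4}\,\EE\lambda_k}{e}<\frac12 .
$$
So the median of the continuous variable $B_{1k}^2$ exceeds $w_k$. Let $\xi_k$ be
the indicator that $B_{1k}^2$ exceeds its median. The $\xi_k$ are independent fair
coins, and $B_{1k}^2\ge w_k\xi_k$.

The sums $\sum_{k\ge N}w_k\xi_k$ and $\sum_{k\ge N}w_k(1-\xi_k)$ have the same law
and add up to $W=\sum_{k\ge N}w_k$. At least one of them is at least $W/2$, so
$\PP(T\ge W/2)\ge1/2$.

If $s>1$, then $W>(a+1)^{-4}\int_N^\infty x^{-s}\,dx=2hN^{1-s}$, and the first claim
follows from $D_K\ge T$. If $s\le1$, then $W=\infty$, so $\PP(T=\infty)\ge1/2$. By
Kolmogorov's zero--one law this probability equals $1$.
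\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}]
By Lemma \ref{lem:finite}, $D_K\to0$ almost surely, so we can fix $K\ge p$ with
$\PP(D_K<\epsilon/2)>0$. The pair $(\bB_K,\bO)$ has an everywhere positive density
on $\mathbb{R}^{p\times K}\times(0,\infty)^p$. The condition
$d_\infty(\bS_K,\bS_0)<\epsilon/2$ defines an open subset of this space, which
contains the point
$$
\bB_K=\big(\bS_0^{1/2},\,\boldsymbol{0}\big),\qquad
\bO=\frac{\epsilon}{4}\boldsymbol{I}_p .
$$
So this condition also has positive probability. Since $D_K$ involves only the
columns after the $K$th, it is independent of $(\bB_K,\bO)$. By \eqref{eq:diag} and
the triangle inequality,
\[
\PP\big(d_\infty(\bS,\bS_0)\le\epsilon\big)
\ge\PP\big(d_\infty(\bS_K,\bS_0)<\epsilon/2\big)\,\PP(D_K<\epsilon/2)>0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem[Bhattacharya and Dunson(2011)]{BD}
Bhattacharya, A. and Dunson, D. B. (2011).
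Sparse Bayesian infinite factor models.
\emph{Biometrika} \textbf{98}, 291--306.

\bibitem[Ke and Fan(2025)]{KF}
Ke, X. and Fan, Y. (2025).
Bayesian $L_{1/2}$ regression.
\emph{Journal of Computational and Graphical Statistics} \textbf{34}.

\bibitem[Legramanti et~al.(2020)]{LDD}
Legramanti, S., Durante, D. and Dunson, D. B. (2020).
Bayesian cumulative shrinkage for infinite factorizations.
\emph{Biometrika} \textbf{107}, 745--752. arXiv:1902.04349.

\bibitem[Liu et~al.(2026)]{LZFK}
Liu, S., Zhou, Q., Fan, Y. and Ke, X. (2026).
Bayesian factorization via $L_{1/2}$ shrinkage.
arXiv:2603.27293.

\bibitem[Schiavon et~al.(2022)]{SCD}
Schiavon, L., Canale, A. and Dunson, D. B. (2022).
Generalized infinite factorization models.
\emph{Biometrika} \textbf{109}, 817--835. arXiv:2103.10333.

\bibitem[Srivastava et~al.(2017)]{SED}
Srivastava, S., Engelhardt, B. E. and Dunson, D. B. (2017).
Expandable factor analysis.
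\emph{Biometrika} \textbf{104}, 649--663. arXiv:1407.1158.

\end{thebibliography}

\end{document}
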